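# Lower bounds for collapsing and expanding knapsack problems under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In collapsing and expanding knapsack problems the capacity depends on the number of packed items. We prove lower bounds for such problems under the Strong Exponential Time Hypothesis. Let $n$ be the number of items, and let $a'$, $c'$ and $b'$ be the largest weight, value and capacity. If the objective includes a charge depending on the number of packed items, the expanding problem requires time $(n+b')^{2-o(1)}$, even for a linear capacity function. This bound is tight, whereas the standard knapsack problem can be solved in truly subquadratic time. Without a charge, but with values of both signs, the expanding problem requires time $(nb')^{1-o(1)}$ when $b'=n^\gamma$ for any fixed $\gamma\ge2$. Finally, the collapsing problem with positive values cannot be solved in time $n^{1+o(1)}+\mathrm{poly}(c')$ or $n^{1+o(1)}+O(a'^{\,4-\varepsilon})$, which separates it from the standard problem as well.

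*Keywords:* Collapsing knapsack problem; Expanding knapsack problem; Fine-grained complexity

## 1. Introduction

Consider $n$ items with values $c_i$ and weights $a_i$, and a knapsack that has capacity $b(k)$ when it holds $k$ items. This gives the problem

$$\text{maximize}\quad \sum_{i=1}^n c_ix_i\qquad\text{subject to}\quad \sum_{i=1}^n a_ix_i\le b\Big(\sum_{i=1}^n x_i\Big),\quad x_i\in\{0,1\}.$$

It is called the *collapsing knapsack problem* (CKP) if $b$ is nonincreasing, and the *expanding knapsack problem* (EKP) if $b$ is nondecreasing. Weights are positive integers, and so are values unless stated otherwise. We write $a'$, $c'$ and $b'$ for the largest weight, value and capacity, and $z(k)$ for the best value of a feasible packing of exactly $k$ items.

CKP goes back to Posner and Guignard [15], and Fayard and Plateau [8] improved their enumeration algorithm. Pferschy, Pisinger and Woeginger [14] also described EKP, which models trade discounts and subsidies. They gave two methods that work for every capacity function. One is a linear-time reduction to the standard knapsack problem, at the price of very large coefficients. The other is a dynamic program that computes all the numbers $z(k)$ in time $O(n^2b')$. This raises the question of whether the large coefficients and the additional dimension of the table are necessary.

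Much more is now known about the standard problem. Bringmann [6] and Jin [11] solved it in time $\tilde O(n+\min(a',c')^2)$, where $\tilde O$ hides logarithmic factors. Quadratic lower bounds had been derived from the $(\min,+)$-convolution hypothesis [7, 13], but Alman and Vassilevska Williams [4] refuted that hypothesis, and Zhou [17] lowered the exponent 2 below 1.835. What remains is the bound of Abboud, Bringmann, Hermelin and Shabtay [1], which is linear in the capacity. It rests on the *Strong Exponential Time Hypothesis* (SETH) [9]: for every $\delta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

We show that under SETH, dependence on the number of items has a real cost. Our main tool, given in Section 2, is an encoding of formulas in which the cardinality of a packing carries part of a truth assignment while using almost no additional capacity.

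In Section 3 we show that computing the numbers $z(k)$ requires time $(n+b')^{2-o(1)}$, even if $b$ is linear and increasing. The same holds for finding $\max_k(z(k)-\theta(k))$ for a given *charge* $\theta$. A dynamic program matches this bound up to subpolynomial factors. For linear $b$, finding $\max_k z(k)$ is a standard knapsack problem, so finding the best cardinality is polynomially easier than evaluating all of them.

In Section 4 we remove the charge and allow negative values instead. These are meaningful in EKP, since an unwanted item may be bought to obtain a discount. We prove that time $(nb')^{1-o(1)}$ is necessary when $b'=n^\gamma$ with $\gamma\ge2$.

Section 5 treats CKP in its original form. We obtain the lower bound $(nc')^{1-o(1)}$ when $c'=n^\gamma$ with $\gamma>0$, and $(n^{2/3}a'^{\,4/3})^{1-o(1)}$ when $a'=n^\gamma$ with $1/4<\gamma\le1$. Hence every near-linear-time reduction to the standard problem must enlarge the coefficients.

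Two questions remain open. Our bounds in terms of $b'$ need a charge or negative values, and we prove no such bound for CKP itself. We also do not close the gap between $nb'$ and $n^2b'$ when $n$ is much smaller than $b'$.

Running times refer to a word RAM with words of logarithmic length. All numbers in the instances we construct are polynomially bounded in $n$.

## 2. Encoding a formula by numbers of items

Fix a clause length $r\ge2$, a dimension $d\ge1$, and positive integers $q_0,\dots,q_d$ with sum $q\ge r$. Assume that $s=q_0$ is the largest of them. In Sections 2–4, hidden constants may depend on these parameters, and $\varphi$ is an $r$-CNF formula with a sufficiently large number $N$ of variables.

Representing assignments by residues modulo primes is an old idea, see Stockmeyer and Meyer [16]. We use it to check each clause by one linear form with small coefficients. For $u=(u_0,\dots,u_d)\in\mathbb Z^{d+1}$ and $w_t\in\mathbb Z^d$, put

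$$\ell_t(u)=u_0+\sum_{i=1}^d w_{ti}u_i .$$

**Lemma 1.** *There are an integer $P=\Theta(2^{N/q})$, a constant number of vectors $w_1,\dots,w_T\in\mathbb Z^d$ with $|w_{ti}|\le P^r$, and functions $g_t:\mathbb Z\to\{0,1\}$ with the following properties.*

(i) *$\sum_t w_{ti}=0$ for all $i$, and $\sum_t w_{ti}w_{tj}=0$ for all $i\ne j$.*

(ii) *If some $u$ satisfies $g_t(\ell_t(u))=0$ for all $t$, then $\varphi$ is satisfiable.*

(iii) *If $\varphi$ is satisfiable, such a vector $u$ exists in every box $I_0\times\dots\times I_d$ in which $I_i$ consists of $P^{q_i}$ consecutive integers.*

*The construction takes time $P^2\,\mathrm{poly}(N)$, and each $g_t$ can be evaluated in polynomial time.*

**Proof.** Let $L=2^{\lceil N/q\rceil}$ and $P=2^qL$. By Bertrand's postulate there are $q$ distinct primes in $(L,P]$, and trial division finds them. Split them into sets $\Pi_0,\dots,\Pi_d$ with $|\Pi_i|=q_i$. Partition the variables into blocks of size at most $\log_2L$, one for each prime.

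A vector $u$ defines an assignment as follows. The block of $p\in\Pi_0$ is read from the low-order bits of $u_0\bmod p$. For $i\ge1$, the block of $p\in\Pi_i$ is read from those of $(u_0+u_i)\bmod p$. Choosing first $u_0$ and then the other coordinates by the Chinese remainder theorem, we obtain every assignment from some $u$ in the given box.

For each set $J$ of $r$ of the primes, choose $w_t\in\{1,\dots,P^r\}^d$ such that

$$w_{ti}\equiv1\pmod p\ \text{ for }p\in J\cap\Pi_i,\qquad w_{ti}\equiv0\pmod p\ \text{ for }p\in J\setminus\Pi_i .$$

Then $\ell_t(u)$ is congruent to $u_0$ modulo each $p\in J\cap\Pi_0$, and to $u_0+u_i$ modulo each $p\in J\cap\Pi_i$ with $i\ge1$. So $\ell_t(u)$ determines the assignment on the blocks of $J$. Let $g_t$ be 1 exactly if this partial assignment falsifies a clause. Every clause lies within the blocks of some $J$, which proves (ii) and (iii).

Finally, for each of these vectors add the $2^d-1$ vectors obtained by changing signs of coordinates, each with the function $g\equiv0$. This gives (i). □

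We use the notation

$$W=P^r,\qquad m=P^s,\qquad m_i=P^{q_i},\qquad Y=3dWm,\qquad S_i=\sum_t w_{ti}^2\le TW^2,\qquad G=\sum_t g_t(0).$$

We take $I_0=\{dWm,\dots,dWm+m-1\}$ and $I_i=\{0,\dots,m_i-1\}$ for $i\ge1$. Throughout this box, $u_0$ and all $\ell_t(u)$ lie in $[0,Y]$.

The instances of the next two sections contain a *small item* $(t,j)$ for each *type* $t=1,\dots,T$ and each $j=1,\dots,Y$. Its *surcharge* is

$$o_t(j)=4j-2+g_t(j)-g_t(j-1).$$

The surcharges will force a good packing to contain exactly $\ell_t(u)$ items of type $t$. As in the squaring trick of Abboud, Lewi and Williams [2], the many equations are replaced by one sum of squares.

**Lemma 2.** *Let $u\in\mathbb Z^{d+1}$, and consider a set of small items containing $y_t$ items of type $t$. Put*

$$D=\sum_t\big(y_t-\ell_t(u)\big)^2,\qquad e_0=\sum_t y_t-Tu_0,\qquad e_i=\sum_t w_{ti}y_t-S_iu_i\quad(i\ge1).$$

*The total surcharge of the set is at least*

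$$2Tu_0^2+2\sum_{i=1}^dS_iu_i^2-G+4\sum_{i=0}^du_ie_i+2D+\sum_tg_t(y_t),$$

*with equality if it consists of the first $y_t$ items of each type. Moreover, $e_i^2\le TW^2D$ for $i=0,\dots,d$.*

**Proof.** The numbers $o_t(j)$ are positive and increase with $j$. The first $y$ of them sum to $2y^2+g_t(y)-g_t(0)$.

Let $\delta_t=y_t-\ell_t(u)$. By Lemma 1(i) we have $e_0=\sum_t\delta_t$ and $e_i=\sum_tw_{ti}\delta_t$, so the last claim follows from the Cauchy–Schwarz inequality. Lemma 1(i) also gives

$$\sum_ty_t^2=\sum_t\ell_t(u)^2+2\sum_t\ell_t(u)\delta_t+D=Tu_0^2+\sum_{i=1}^dS_iu_i^2+2\sum_{i=0}^du_ie_i+D,$$

and the first claim follows. □

## 3. A tight bound for EKP with a charge

Let $d=1$ and $q_0=q_1=s$, and write $w_t=w_{t1}$ and $S=S_1$. Put

$$A=W+1,\qquad H=4TWY,\qquad\beta=5TY^2 .$$

Besides the small items there is one *large item* for each $u_1\in I_1$. The coefficients are as follows.

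| Item | Weight $a$ | Value |
|---|---|---|
| small item $(t,j)$ | $A+w_t$ | $\beta a-o_t(j)$ |
| large item $u_1$ | $A+H-Su_1$ | $\beta a+2Su_1^2$ |

All of them are positive, because $Su_1\le TWY$ and $o_t(j)<4Y$. The capacity is

$$b(k)=Ak+H.$$

For $k=Tu_0+1$ with $u_0\in I_0$, the charge is

$$\theta(k)=\beta b(k)-2Tu_0^2+G.$$

For every other $k$, including 0, let $\theta(k)$ be the total value of all items plus one.

**Lemma 3.** *If a feasible packing of $k$ items has value at least $\theta(k)$, then its weight is exactly $b(k)$ and it contains exactly one large item.*

**Proof.** Subtract $A$ from every weight, so that the capacity becomes $H$. The small items of a packing then contribute between $-H/4$ and $H/4$ in total, and each large item contributes at least $3H/4$. Hence no feasible packing has two large items, and a packing without a large item does not fill the knapsack.

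By the definition of the charge, $k=Tu_0+1$ for some $u_0\in I_0$. A packing that does not fill the knapsack has value at most $\beta(b(k)-1)+2Sm^2$. This is less than $\theta(k)$, since $2Sm^2+2Tu_0^2\le4TY^2<\beta$. □

**Theorem 4.** *Assume SETH and let $\varepsilon>0$. No algorithm decides in time $O((n+b')^{2-\varepsilon})$, for an instance of EKP and a charge $\theta$, whether $z(k)\ge\theta(k)$ for some $k$. This holds even for positive values and a linear capacity function. In particular, the numbers $z(1),\dots,z(n)$ cannot all be computed in this time.*

**Proof.** We show that, in the above instance, $z(k)\ge\theta(k)$ holds for some $k$ if and only if $\varphi$ is satisfiable.

(*Only if*) Take a feasible packing of $k=Tu_0+1$ items with value at least $\theta(k)$. By Lemma 3 it contains one large item $u_1$ and fills the knapsack. In the notation of Lemma 2, its cardinality gives $e_0=0$ and its weight gives $e_1=0$. By that lemma, its value is at most

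$$\theta(k)-2D-\sum_tg_t(y_t).$$

Thus $D=0$ and $g_t(\ell_t(u))=0$ for all $t$, and $\varphi$ is satisfiable.

(*If*) Take $u$ from Lemma 1(iii). Pack the large item $u_1$ and the first $\ell_t(u)$ items of each type $t$. This packing has $k=Tu_0+1$ items, weight $b(k)$ and value $\theta(k)$.

The instance has $n=TY+m=O(P^{s+r})$ items, and $b'=An+H=O(P^{s+2r})$. It is constructed in time $n\,\mathrm{poly}(N)$. Suppose that the algorithm in question exists, where we may assume $\varepsilon<1$. Given $r$, choose $s\ge8r/\varepsilon$. Then

$$(s+2r)(2-\varepsilon)\le2s(1-\varepsilon/4).$$

Since $P^{2s}=\Theta(2^N)$, satisfiability is decided in time $O(2^{(1-\varepsilon/4)N})$ for every $r$. This contradicts SETH. □

The exponent 2 is best possible. To see this we combine the recursion of [14] with the known technique of processing items of equal weight together [5, 12].

**Proposition 5.** *For any capacity function and any integer values, all numbers $z(k)$ can be computed in time $O(n\log n+b'^{\,2}\log b')$.*

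**Proof.** For $0\le v\le b'$, let $f_a(k,v)$ be the best value of exactly $k$ items that have weight at least $a$ each and at most $v$ in total. This is $-\infty$ unless $k\le b'/a$. Let $p_a(j)$ be the sum of the $j$ largest values among the items of weight $a$. Starting from $f_{b'+1}(0,v)=0$, compute for $a=b',\dots,1$

$$f_a(k,v)=\max_j\big\{f_{a+1}(k-j,v-ja)+p_a(j)\big\}.$$

On each line of direction $(1,a)$ in the table, this is a $(\max,+)$-convolution with the concave sequence $p_a$. Such a convolution takes time linear in the length of the line [3, 5]. The step for $a$ therefore takes time $O(b'^{\,2}/a)$. Summing over $a$ gives the claim, as $z(k)=f_1(k,b(k))$. □

Without the charge, the instances of Theorem 4 are easier. Subtract $A$ from every weight and pack all items whose new weight is not positive. What remains is a standard knapsack problem of capacity at most $b'$, which can be solved in time $\tilde O(n+b'^{\,1.835})$ [17]. Under SETH, no method that evaluates every cardinality can achieve this running time.

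## 4. EKP with values of both signs

We now move the quadratic terms from the values to the weights, so that the capacity function takes over the role of the charge. The equations $e_1=\dots=e_d=0$ are written as digits of the total value. The main difficulty is that the low digits are much too short to hold the contributions of the small items. We let the digit lengths grow slowly enough that a carry costs more surcharge than it can save.

Assume that

$$1=q_1\le\dots\le q_d=q_0=s\qquad\text{and}\qquad q_i\le2q_{i-1}\quad(i=2,\dots,d).$$

Put $U=PW^2$ and define place values by $R_1=Um_1$ and $R_{i+1}=Um_iR_i$. Since $m_i\le m_{i-1}^2$, induction gives $R_i\ge Um_i$ for $i=1,\dots,d$. Let

$$H=R_{d+1},\qquad A=2WR_d,\qquad h_i=(d+1)^d+(d+1)^{i-1},\qquad V=H\sum_{i=1}^dh_i .$$

For each $i=1,\dots,d$ there is a *group* of large items $(i,u_i)$, one for each $u_i\in I_i$. Every item has a value $c$ and a surcharge $o$, and its weight is $A+c+o$.

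| Item | Value $c$ | Surcharge $o$ |
|---|---|---|
| small item $(t,j)$ | $\sum_{i=1}^d w_{ti}R_i$ | $o_t(j)$ |
| large item $(i,u_i)$ | $h_iH-S_iu_iR_i$ | $-2S_iu_i^2$ |

Small items satisfy $|c|<A$. Furthermore, the quantities

$$TYA,\qquad S_iu_iR_i,\qquad S_iu_i^2,\qquad TY^2$$

are all $O(W^2mR_d)=O(H/P)$. In particular, all weights are positive.

To define $b(k)$, take the largest $u_0\in I_0$ with $Tu_0+d\le k$ and put

$$b(k)=A(Tu_0+d)+V+2Tu_0^2-G.$$

If there is no such $u_0$, put $b(k)=0$. This function is nondecreasing.

Call a packing $X$ *good* if it is feasible and has value $c(X)\ge V$. A good packing is nonempty, so its cardinality determines some $u_0\in I_0$. The capacity constraint then implies

$$c(X)+o(X)\le V+2Tu_0^2-G. \tag{1}$$

**Lemma 6.** *A good packing contains exactly one large item from each group.*

**Proof.** Let it contain $n_i$ items of group $i$. For each of them, both $c$ and $c+o$ are within $O(H/P)$ of $h_iH$. The small items have total value $O(H/P)$ in absolute terms, and their surcharges are positive.

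Thus (1) shows first that all $n_i$ are bounded by a constant, and then that $\sum n_ih_i\le\sum h_i+O(1/P)$. The condition $c(X)\ge V$ gives $\sum n_ih_i\ge\sum h_i-O(1/P)$. Both sums are integers, so they are equal.

Since $\sum h_i<(d+1)^{d+1}$, we have $\sum n_i\le d$. Comparing digits in base $d+1$ now gives $n_i=1$ for all $i$. □

**Lemma 7.** *A good packing exists if and only if $\varphi$ is satisfiable.*

**Proof.** (*Only if*) Let $X$ be good, with large items $(i,u_i)$ for $i=1,\dots,d$. In the notation of Lemma 2,

$$E:=c(X)-V=\sum_{i=1}^dR_ie_i\ge0\qquad\text{and}\qquad e_0=|X|-d-Tu_0\ge0 .$$

Insert Lemma 2 into (1) and drop the nonnegative term $4u_0e_0$. This gives

$$E+2D+\sum_tg_t(y_t)\le4\Phi,\qquad\text{where }\Phi=\sum_{l=1}^dm_l|e_l|. \tag{2}$$

We claim that $\Phi=0$. Otherwise let $i\ge1$ be the largest index with $e_i\ne0$. From $0\le E\le4\Phi$ and $4m_l\le R_l/2$ we get

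$$R_i|e_i|\le E+\sum_{1\le l<i}R_l|e_l|\le\tfrac12R_i|e_i|+\tfrac32\sum_{1\le l<i}R_l|e_l| .$$

Hence $i>1$, and $e=\max_{1\le l<i}|e_l|$ is positive. Since $\sum_{l<i}R_l\le2R_{i-1}$, we obtain $R_i|e_i|\le6eR_{i-1}$, that is,

$$m_{i-1}|e_i|\le6e/U .$$

Using $m_i\le m_{i-1}^2$ and $|e_i|\ge1$, we conclude that

$$\Phi\le(m_{i-1}|e_i|)^2+d\,m_{i-1}e=O(e^2/U).$$

On the other hand, Lemma 2 and (2) give $e^2\le TW^2D\le2TW^2\Phi$. Together these say that $e^2=O(e^2/P)$, which is false for large $P$. The claim follows.

Now (2) shows that $D=0$ and $g_t(\ell_t(u))=0$ for all $t$. So $\varphi$ is satisfiable.

(*If*) Take $u$ from Lemma 1(iii). Pack the large items $(i,u_i)$ and the first $\ell_t(u)$ items of each type $t$. This packing has $Tu_0+d$ items and value $V$. By Lemma 2 its surcharge is $2Tu_0^2-G$, so it fills the knapsack exactly. □

**Theorem 8.** *Assume SETH and let $\gamma\ge2$ and $\varepsilon>0$. No algorithm solves EKP with integer values of both signs in time $O(n^{1+\gamma-\varepsilon})$, even if $b'\le n^\gamma$ and $|c_i|\le n^\gamma$ for all $i$.*

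**Proof.** Suppose that such an algorithm exists, where we may assume $\varepsilon<1$. Given $r$, let $s$ be a large power of two. To the numbers $1,2,4,\dots,s$ add at most $\lceil\gamma\rceil$ integers from $[1,s]$ so that the total becomes $\lceil\gamma s\rceil$. In sorted order these numbers form an admissible sequence $q_1,\dots,q_d$. We have $d=O(\log s)$ and $q\ge(1+\gamma)s$.

The above instance has $O(P^{s+r})$ items. Its capacities and absolute values are $O(H)$, and

$$H=U^{d+1}m_1\prod_{i=1}^dm_i\le P^{\gamma s+\omega},\qquad\text{where }\omega=(2r+1)(d+1)+2 .$$

Add items of value 1 and weight $b'+1$ until $n=P^{s+\omega}$. For large $N$, the instance then satisfies the bounds of the theorem. It is constructed in time $n\,\mathrm{poly}(N)$.

By Lemma 7, satisfiability is decided in time $O(P^{(s+\omega)(1+\gamma-\varepsilon)})$. Put $\delta=\varepsilon/(2+2\gamma)$. Since $\omega/s\to0$, we can choose $s$ so that this exponent is at most $(1-\delta)q$. The running time is then $O(2^{(1-\delta)N})$, with $\delta$ independent of $r$. This contradicts SETH. □

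Taking $\gamma$ large, we see that this problem has no algorithm with running time $O(n^{1-\varepsilon}b'+n^C)$ for any constant $C$.

## 5. Reduction from subset sum to CKP

We return to positive values and a nonincreasing capacity. The notation of this section is independent of Sections 2–4. We start from the Direct-OR theorem of Abboud et al. [1]:

> Assume SETH. For all $\zeta,\varepsilon>0$ there is a $\delta>0$ such that the following cannot be decided in time $O(M^{1+\zeta-\varepsilon})$: given $M$ subset sum instances, each with target $O(M^\zeta)$ and at most $\delta\log M$ numbers, does at least one have a solution?

In each instance, delete the numbers exceeding the target $t$. If the rest have sum $\Sigma$, add the number $|\Sigma-2t|$. Instance $j$ then becomes a list of at most $\nu=O(\log M)$ nonnegative integers with an even sum $2h_j$. It has a solution exactly if some sublist sums to $h_j$. Fix $Z=\Theta(M^\zeta\log M)$ with $1\le h_j\le Z$ for all $j$, and let $Q=10Z+1$.

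Instance $j$ will be represented by a set $F_j$ of *entering* items and a set $L_j$ of *leaving* items. All these sets are disjoint. We require two properties, for some $\eta>0$.

(A) There are positive integers $p_j,q_j$ such that
$$c(F_j)=c(L_j),\qquad |F_j|-|L_j|=2q_j,\qquad a(L_j)-a(F_j)=2p_j .$$

(B) There are prices $\lambda_j,\mu_j\ge\eta$ for which the *reduced value* $c-\lambda_j-\mu_ja$ of an item is zero on $F_j\cup L_j$, at least $\eta$ on $F_i$ for $i<j$ and on $L_i$ for $i>j$, and at most $-\eta$ on all other items.

By (A), the packings

$$X_j=F_1\cup\dots\cup F_j\cup L_{j+1}\cup\dots\cup L_M\qquad(j=0,\dots,M)$$

all have the same value $V$. Let $k_j=|X_{j-1}|+q_j$ and $b_j=a(X_{j-1})-p_j$. These are the cardinality and the weight halfway between $X_{j-1}$ and $X_j$. The $k_j$ increase and the $b_j$ decrease. With $k_0=0$, put $b(k)=b_j$ for $k_{j-1}<k\le k_j$, and $b(k)=0$ for $k>k_M$.

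A *half step* for $j$ is a pair $F\subseteq F_j$, $L\subseteq L_j$ with $|F|-|L|=q_j$ and $a(L)-a(F)=p_j$.

**Lemma 9.** *If a half step exists for some $j$, this instance of CKP has optimal value $V$. Otherwise its optimal value is at most $V-\eta$.*

**Proof.** Let $\rho_j(X)$ be the total reduced value of $X$ at the prices $\lambda_j,\mu_j$. By (B), both $X_{j-1}$ and $X_j$ attain its maximum $\rho_j^*$ over all sets. Averaging their values gives $V=\lambda_jk_j+\mu_jb_j+\rho_j^*$. Hence

$$V-c(X)=\lambda_j\big(k_j-|X|\big)+\mu_j\big(b_j-a(X)\big)+\big(\rho_j^*-\rho_j(X)\big).$$

Every feasible $X$ satisfies $|X|\le k_j$ and $a(X)\le b_j$ for some $j$. Each of the three terms is then either zero or at least $\eta$. They all vanish exactly if $X=(X_{j-1}\setminus L)\cup F$ for a half step $(F,L)$, and every such $X$ is feasible. □

**Theorem 10.** *Assume SETH and let $\gamma,\varepsilon>0$. No algorithm solves all instances of CKP with $c'\le n^\gamma$ in time $O(n^{1+\gamma-\varepsilon})$.*

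**Proof.** We may assume $\varepsilon<\gamma$. Take $\zeta=\gamma$ and $f=\nu+2$, and pad each list with zeros to length $2f$. For each number $\xi$ of list $j$, let $F_j$ contain an item of value $Q+\xi$. Let $L_j$ consist of two items of value $fQ+h_j$. Entering items have value below $2Q$, and leaving items have value above $2Q$.

Put $\pi_j=3M+1-j$ and $\sigma_j=2Q(\pi_j-2M)>0$. An item of $F_j\cup L_j$ with value $c$ receives the weight

$$a=\pi_jc-\sigma_j=4MQ+\pi_j(c-2Q)>0 .$$

Then (A) holds with $q_j=f-1$ and $p_j=\sigma_j(f-1)$. Let $\lambda_j=\sigma_j/\pi_j$ and $\mu_j=1/\pi_j$. At these prices, an item of $F_i\cup L_i$ has reduced value $(i-j)(c-2Q)/\pi_j$. So (B) holds with $\eta=1/(3M)$.

The conditions for a half step now read $|F|-|L|=f-1$ and $c(F)=c(L)$. If $|L|$ is 0 or 2, the second condition forces $F=\emptyset$ or $F=F_j$, and the first fails. Thus a half step exists exactly if $f$ numbers of the padded list sum to $h_j$. This is equivalent to instance $j$ having a solution.

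We have $n=\tilde O(M)$ and $c'=\tilde O(M^\gamma)$. Adding $\tilde O(M)$ items of value 1 and weight $b'+1$ ensures $c'\le n^\gamma$. By Lemma 9, the algorithm in question would contradict the Direct-OR theorem. □

Small weights are more delicate. Our construction places the lattice points $(k_j,b_j)$ on different edges of a convex polygon, and small weights limit the available slopes. We use many fractions with small denominators, as in the classical polygons of Jarník [10].

**Theorem 11.** *Assume SETH and let $1/4<\gamma\le1$ and $\varepsilon>0$. No algorithm solves all instances of CKP with $a'\le n^\gamma$ in time $O(n^{(2+4\gamma)/3-\varepsilon})$.*

**Proof.** We may assume that the exponent exceeds 1. Take $\zeta=3\gamma/(2+\gamma)\le1$ and $m=\lceil\sqrt{M/Z}\,\log M\rceil+\nu+2$. Consider the integer triples $(q,g,\tau)$ with $q$ prime, $q,g\in[m,2m]$ and $4Z<\tau\le5Z$. For each triple put

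$$p=Q(3g-q)-\tau>0 .$$

For fixed $q$, different pairs $(g,\tau)$ give different $p$. For fixed $q$ and $g$, at least $\lfloor Z/2\rfloor$ choices of $\tau$ give $q\nmid p$. Hence there are $\Omega(m^2Z/\log m)=\Omega(M\log M)$ distinct fractions $p/q$. Choose $M$ of them, and number them so that $\sigma_j=p_j/q_j$ is strictly decreasing.

Let $f_j=q_j+g_j$. Add two copies of $\tau_j-h_j$ to list $j$, and pad it with zeros to length $2f_j$. Its sum is now $2\tau_j<Q$. For each number $\xi$ of this list, let $F_j$ contain an item of weight $Q+\xi<2Q$. Let $L_j$ consist of $2g_j$ items of weight $4Q$.

Put $\mu_j=1/(\sigma_j+2Q)$ and $\lambda_j=\sigma_j\mu_j$. For the moment we allow rational values, and give an item of $F_j\cup L_j$ with weight $a$ the value

$$\lambda_j+\mu_ja=1+\mu_j(a-2Q).$$

We have $|F_j|-|L_j|=2q_j$ and $a(L_j)-a(F_j)=2p_j$. Also $c(F_j)-c(L_j)=2(\lambda_jq_j-\mu_jp_j)=0$, so (A) holds.

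At the prices $\lambda_j,\mu_j$, an item of $F_i\cup L_i$ has reduced value $(\mu_i-\mu_j)(a-2Q)$. The $\mu_j$ increase strictly, and all prices are positive fractions with denominator at most $8Qm$. So (B) holds with $\eta=(8Qm)^{-2}$.

Consider a half step for $j$. Reducing its weight equation modulo $Q$ shows that the numbers chosen by $F$ sum to exactly $\tau_j$. Since $\tau_j>2h_j$, they include exactly one copy of $\tau_j-h_j$, and the others sum to $h_j$. Conversely, a solution of instance $j$ can be completed by one such copy and by zeros to $f_j$ numbers. Together with $g_j$ leaving items, these give a half step. Thus Lemma 9 applies as before.

To obtain integer values, let $n_0$ be the number of items so far and $K=\lceil2n_0/\eta\rceil$. Replace each value $c$ by $\lceil Kc\rceil$. The new value $V'$ of $X_0$ satisfies $KV\le V'<KV+n_0$. If some instance has a solution, the new optimum is at least $KV>V'-n_0$. Otherwise it is at most $K(V-\eta)+n_0\le V'-n_0$.

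We have

$$n_0=O(Mm)=\tilde O(M^{3/(2+\gamma)})\qquad\text{and}\qquad a'=4Q=\tilde O(M^{3\gamma/(2+\gamma)}).$$

To ensure $a'\le n^\gamma$, add $n_1=\lceil a'^{\,1/\gamma}\rceil$ items of weight and value 1, and multiply all old values by $n_1+1$. Since $b$ is nonincreasing, deleting the new items from a feasible packing leaves it feasible. So the old optimum is the integer part of the new optimum divided by $n_1+1$.

The construction takes time $\tilde O(n)$, where $n=\tilde O(M^{3/(2+\gamma)})$. As $n^{(2+4\gamma)/3}=\tilde O(M^{1+\zeta})$, the algorithm in question would contradict the Direct-OR theorem. □

Theorem 10 with $\gamma=1/C$ excludes the running time $n^{1+o(1)}+O(c'^{\,C})$ for every constant $C$. Theorem 11 with $\gamma=1/(4-\varepsilon)$ excludes $n^{1+o(1)}+O(a'^{\,4-\varepsilon})$.

Now consider any near-linear-time reduction from CKP to a standard knapsack problem with polynomially bounded coefficients, and follow it by the algorithm of [6, 11]. Under SETH, the reduction cannot keep the largest value polynomial in $c'$, and it cannot keep the largest weight within $O(a'^{\,2-\varepsilon})$. Some growth of the coefficients, the drawback observed in [14], is therefore unavoidable.
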